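\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Sign}{\operatorname{Sign}}

\begin{document}
\title{Black-Box Optimality of a Generalized Proximal Point Algorithm and Its Inexact Version for Nonlinear Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for inclusions governed by a monotone pair whose nonlinear kernel is accessible only through queries. They apply to all deterministic methods in infinite-dimensional Hilbert space with a prescribed number of queries and a prescribed maximal stepsize. In this model the Generalized Proximal Point Algorithm (GPPA) is exactly minimax optimal for the residual and, under adaptive strong monotonicity, for the distance measured through the kernel. For methods based on unregularized warped resolvents, the residual order $N^{-1/2}$ remains optimal for bijective kernels whose distortion is at most a certain absolute constant, but it can be improved by a power of $N$ when the distortion is below $\pi/2$. For Lipschitz kernels and regularized resolvents computed with errors of size $\delta$, the best residual that can be guaranteed within distance $\delta$ of the output has order $\delta^{2/3}$, and the inexact algorithm (IGPPA) attains it.
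\end{abstract}

{\bf Keywords.} Generalized Proximal Point Algorithm, monotone pairs, warped resolvents, oracle complexity, nondiminishing errors, R-continuity

{\bf AMS Subject Classification.} 65K05, 65K10, 47H05, 47H09, 90C60

\section{Introduction and Motivation}

Let $F:\HH\rightrightarrows\HH$ be an operator on a Hilbert space, and consider the inclusion
\begin{equation}\label{main}
0\in F(x).
\end{equation}
An operator that is not monotone may still form a monotone pair with a {\it kernel} $v:\HH\to\HH$ \cite{acl}. For this situation, Le, Dao and Th\'era \cite{LDT} proposed the iteration
\[
(\textbf{GPPA}):\qquad x_{k+1}\in J^v_{\gamma F}(x_k),\qquad J^v_{\gamma F}:=(\gamma F+v)^{-1}\circ v,
\]
where $J^v_{\gamma F}$ is the {\it warped resolvent} \cite{bc}. It is well defined under the {\it range condition}
\begin{equation}\label{rc}
\ran v\subseteq\ran(\gamma F+v).
\end{equation}
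Le, Mordukhovich and Th\'era \cite{LMT} proved that $v(x_k)$ converges linearly, with the factor $(1+2\gamma\epsilon)^{-1/2}$, when the pair is $\epsilon$-adaptively strongly monotone. Extending their work \cite{LMT1} on $v=Id$, they also analyzed the regularized inexact scheme
\[
(\textbf{IGPPA}):\qquad x_{k+1}\in J^v_{\gamma(F+\epsilon v)}(x_k)+y_{k+1},\qquad\|y_{k+1}\|\le\delta.
\]
For $\epsilon=\sqrt\delta$ they obtained
\begin{equation}\label{old}
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho\big(O(\delta^{1/2})\big),
\end{equation}
where $S:=\zer F$ and $\rho$ is a modulus of R-continuity of $F^{-1}$ at $0$.

When $v=Id$ and $F$ is maximally monotone, other algorithms do much better. The proximal point algorithm has residual of exact order $N^{-1/2}$ after $N$ steps \cite{GY}, whereas anchoring gives $N^{-1}$ \cite{Kim,Lieder}. Under strong monotonicity, the contraction factor $(1+\gamma\epsilon)^{-1}$ can be replaced by $(1+2\gamma\epsilon)^{-1}$, and both accelerated rates are optimal \cite{PR}. Bounded errors can be made to contribute only $O(\delta\log N)$ \cite{Lee}. These methods form linear combinations of iterates, as does the inertial version of (\textbf{GPPA}) in \cite{LMaT}, where $v$ is assumed linear. The question is whether any such gain survives for nonlinear kernels.

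Our {\it first goal} is to show that, for deterministic black-box methods with stepsizes at most $\gamma$, no acceleration survives. The (\textbf{GPPA}) is minimax optimal, constants included (Theorem~\ref{exact}). This holds even against methods that may invert $v$ and solve $z\in tF(x)+v(x)$ whenever these problems have solutions. If only unregularized warped resolvents and evaluations are allowed, the order $N^{-1/2}$ stays optimal for bijective bi-Lipschitz kernels of absolutely bounded distortion (Theorem~\ref{uniform}). Some distortion is necessary, since below $\pi/2$ a restarted method is polynomially faster (Theorem~\ref{accel}).

Our {\it second goal} is to find the limit of \eqref{old}. The exponent $1/2$ can be raised to $2/3$ by a different choice of $\epsilon$. No deterministic method with a prescribed number of queries, however large, can raise it further in an estimate valid for all moduli $\rho$ (Theorem~\ref{noise}).

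All the lower bounds come from one construction. The unknown has two components. The first is slowly rotated, and the kernel prevents it from being smaller than a measure of the error in the second. A small {\it residual} for the pair then requires a small {\it distance} to the solution of an ill-conditioned strongly monotone problem, which takes many queries. The closest result known to us is that of Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}: the Bregman gradient method cannot be accelerated for general kernels. It concerns function values in convex minimization and uses a different construction. We know of no earlier bound that separates the complexity of monotone pairs from that of monotone operators.

Section~\ref{s2} describes the model and the construction. Sections~\ref{s3} and~\ref{s4} treat (\textbf{GPPA}) and (\textbf{IGPPA}), Section~\ref{s5} treats kernels of small distortion, and Section~\ref{s6} lists open questions.

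\section{Preliminaries}\label{s2}

Throughout, $\HH$ is a real separable infinite-dimensional Hilbert space. All such spaces are isometric, so we may build examples on products. We write $\res(x):=d(0,F(x))$, with $\res(x)=\infty$ if $F(x)=\varnothing$, and $J_{tB}:=(Id+tB)^{-1}$.

\begin{definition}\cite{acl,LMT}
The pair $(F,v)$ is {\sc $\epsilon$-adaptively strongly monotone} if
\[
\langle f-f',v(x)-v(x')\rangle\ge\epsilon\|v(x)-v(x')\|^2\quad\text{whenever }f\in F(x),\ f'\in F(x').
\]
It is {\sc monotone} if this holds with $\epsilon=0$.
\end{definition}

The kernel has {\it distortion} at most $K$ if, for some $m>0$,
\[
m\|x-x'\|\le\|v(x)-v(x')\|\le Km\|x-x'\|\quad\text{for all }x,x'.
\]
The inverse $F^{-1}$ is {\it R-continuous} at $0$, with modulus $\rho$ and radius $\sigma$, if $F^{-1}(f)\subseteq S+\rho(\|f\|)\mathbb B$ for $\|f\|\le\sigma$. Here $\mathbb B$ is the closed unit ball and $\rho$ is nondecreasing with $\rho(0)=\rho(0^+)=0$. It is {\it globally} so if $\sigma=\infty$, and {\it R-Lipschitz} if $\rho$ is linear; see \cite{LMT}.

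Fix $\gamma>0$. We consider five types of queries:
\begin{itemize}
\item[(Q1)] given $x$, return $v(x)$;
\item[(Q2)] given $x$, return an element of $F(x)$;
\item[(Q3)] given $x$ and $t\in(0,\gamma]$, return a point of $J^v_{tF}(x)$;
\item[(Q4)] given $x$, $t\in(0,\gamma]$ and $\epsilon\ge0$, return a point of $J^v_{t(F+\epsilon v)}(x)$;
\item[(Q5)] given any $z\in\HH$ and $t\in[0,\gamma]$, return a point of $(tF+v)^{-1}(z)$.
\end{itemize}
For $t=0$, (Q5) asks for a point of $v^{-1}(z)$. If the set in question is empty, the oracle says so; if it has several elements, the oracle chooses one. Since
\begin{equation}\label{tik}
J^v_{t(F+\epsilon v)}(x)=(stF+v)^{-1}\big(s\,v(x)\big),\qquad s:=(1+t\epsilon)^{-1},
\end{equation}
queries (Q3) and (Q4) reduce to (Q1) followed by (Q5).

\begin{definition}
A {\sc method} receives a starting point $x_0$, asks queries, and outputs a point $\hat x$. Each query, and the output, is an arbitrary deterministic function of $x_0$ and the earlier answers. The number of queries has a finite bound fixed in advance. An {\sc $N$-method} asks at most $N$ queries other than {\rm(Q1)} and {\rm(Q5)} with $t=0$.
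\end{definition}

For surjective linear isometries $U,V$ of $\HH$, call $(V^{-1}FU,V^{-1}vU)$, with starting point $U^{-1}x_0$, a {\it rotation} of the problem $(F,v,x_0)$. Rotations preserve all the properties considered here. We describe a run on a rotated problem in the original coordinates, applying $U$ to points, and $V$ to values of $F,v$ and to right-hand sides $z$. The next lemma is the resisting oracle argument of Nemirovsky and Yudin \cite{NY}.

\begin{lemma}\label{rot}
Fix a problem, a rule for answering queries, an infinite-dimensional closed subspace $W\subseteq\HH$, and a method. There is a rotation on which the run has the following properties.
\begin{itemize}
\item[(a)] Every submitted point, and the output, belongs to the span of $W$, $x_0$ and the points returned earlier.
\item[(b)] Every submitted right-hand side belongs to the span of $W$ and the values returned earlier.
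\end{itemize}
\end{lemma}

\begin{proof}
We build $U$ during the run as an isometry between finite-dimensional subspaces $X$ and $X'$, starting from $\{0\}$. To pass a point $x'$ to the method (either $x_0$ or an answer), extend $U$ isometrically to an isometry onto $X'+\R x'$, and pass $U^{-1}x'$. If the method submits or outputs $x\notin X$, extend $U$ by sending the normalized component of $x$ orthogonal to $X$ to a unit vector of $W\cap X'^\perp$. The space $X'$ always lies in the span described in (a). Build $V$ in the same way from values and right-hand sides. At the end, extend both maps to surjective isometries of $\HH$. All the answers given are then valid for the rotated problem.
\end{proof}

Now let $W$ be a separable infinite-dimensional complex Hilbert space, regarded as a real one. By the theorem of Nowak \cite{Nowak} and Benyamini and Sternfeld \cite{BS}, there is a Lipschitz retraction $\varphi$ of the closed unit ball of $W$ onto the unit sphere. Fix one, extend it by the identity outside the ball, and let $\Lambda$ be the Lipschitz constant of the extension. Put $P(w,s):=s\varphi(w/s)$ for $s>0$ and $P(w,0):=w$. Then
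\begin{equation}\label{P}
\|P(w,s)\|=\max\{\|w\|,s\},\qquad P(w,s)=w\ \text{ if }\|w\|\ge s.
\end{equation}
The map $P$ is $\Lambda$-Lipschitz in $w$. It is $(1+\Lambda)$-Lipschitz in $s$, because it is constant on $[0,\|w\|]$, while for $s>s'\ge\|w\|$ with $s'>0$,
\[
\|P(w,s)-P(w,s')\|\le(s-s')+s'\Lambda\|w\|(1/s'-1/s)\le(1+\Lambda)(s-s').
\]

Our examples depend on three data:
\begin{itemize}
\item a maximally monotone operator $B$ with full domain on a separable Hilbert space $Y$, having a unique zero $\xi^*$;
\item a Lipschitz function $r:Y\to[0,\infty)$ with $r(\xi^*)=0$;
\item a complex number $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$.
\end{itemize}
The {\it first pair} acts on $W\times Y$ by
\[
v(w,\xi):=\big(P(w,r(\xi)),\xi\big),\qquad F(w,\xi):=\{\lambda P(w,r(\xi))\}\times B\xi.
\]
The {\it second pair} acts on $W\times Y\times W$. With $\omega:=P(w,r(\xi))+w'$, it is given by
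\[
\widetilde v(w,\xi,w'):=(\omega,\xi,w-\omega),\qquad
\widetilde F(w,\xi,w'):=\begin{cases}\{\lambda\omega\}\times B\xi\times W&\text{if }w=\omega,\\ \varnothing&\text{otherwise.}\end{cases}
\]
We always apply Lemma~\ref{rot} with $W$ the first factor.

\begin{lemma}\label{pairs}
The following assertions hold.
\begin{itemize}
\item[(a)] Both pairs are monotone, with unique zeros $x^*=(0,\xi^*)$ and $x^*=(0,\xi^*,0)$, which are fixed by the respective kernels. The first pair is $\epsilon$-adaptively strongly monotone if $\operatorname{Re}\lambda\ge\epsilon$ and $B$ is $\epsilon$-strongly monotone.
\item[(b)] The kernel $\widetilde v$ is bijective, and $v,\widetilde v,\widetilde v^{-1}$ are Lipschitz. If $r$ is $1$-Lipschitz, their constants are at most an absolute constant $L_0\ge8$.
\item[(c)] We have $\|v(w,\xi)-v(x^*)\|\ge r(\xi)$ and $\res(w,\xi)\ge|\lambda|r(\xi)$. For the second pair, $\res(w,\xi,w')\ge|\lambda|(r(\xi)-\|w'\|)$.
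\item[(d)] Put $w^+:=z_1/(1+t\lambda)$ and $\xi^+:=J_{tB}z_2$. The set $(tF+v)^{-1}(z_1,z_2)$ is nonempty exactly when $\|w^+\|\ge r(\xi^+)$, and then it contains $(w^+,\xi^+)$. For $t>0$,
\[
(t\widetilde F+\widetilde v)^{-1}(z_1,z_2,z_3)=\big\{\big(w^+,\xi^+,w^+-P(w^+,r(\xi^+))\big)\big\}.
\]
\item[(e)] Suppose that $t,s>0$ satisfy
\begin{equation}\label{lock}
|1+t\lambda|\;r\big(J_{tB}(s\xi)\big)\le s\,r(\xi)\quad\text{for all }\xi\in Y.
\end{equation}
Then $s\ran v\subseteq\ran(tF+v)$, and $(t\widetilde F+\widetilde v)^{-1}\circ(s\widetilde v)$ maps $W\times Y\times\{0\}$ into itself.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $(\omega,\xi)\mapsto\{\lambda\omega\}\times B\xi$ is monotone, and strongly so under the extra assumptions in (a). The third component of $\widetilde v$ vanishes on the domain of $\widetilde F$. Together with $P(w,r(\xi^*))=w$, this gives (a). Assertion (b) follows from the Lipschitz property of $P$ and the formula
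\[
\widetilde v^{-1}(\omega,\xi,z)=\big(\omega+z,\;\xi,\;\omega-P(\omega+z,r(\xi))\big).
\]
Assertion (c) follows from \eqref{P}. The first inclusion in (d) amounts to $\xi=\xi^+$ and $P(w,r(\xi))=w^+$, to which \eqref{P} applies. The second amounts to $\xi=\xi^+$ and $w=\omega=w^+$. Finally, for $z_1=sP(w,r(\xi))$ and $z_2=s\xi$, we get $\|w^+\|\ge s\,r(\xi)/|1+t\lambda|\ge r(\xi^+)$ from \eqref{P} and \eqref{lock}. Thus (e) follows from (d).
\end{proof}

For the first pair, the exact oracle will always answer a solvable query (Q5) by $(w^+,\xi^+)$. We set $K_0:=L_0^2$. Replacing $F$ by $\gamma F$, we assume $\gamma=1$ in all proofs.

\section{Optimality of \textbf{(GPPA)}}\label{s3}

In this section $D:=\|v(x_0)-v(x^*)\|$, where $x^*\in S$. The substitution $(F,v)\mapsto(cF(\cdot/c),cv(\cdot/c))$ preserves our hypotheses, so in the examples $D$ can be given any prescribed positive value.

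Let $\mu>0$, and let $\Sigma$ be the circle $\{b\in\mathbb C:|b-(1+\mu)|=1\}$ with normalized arc length. On the complex space $Y:=L^2(\Sigma)$, regarded as a real one, define
\begin{equation}\label{B}
(B\xi)(b):=b\,\xi(b)-1.
\end{equation}
This operator is $\mu$-strongly monotone and $(2+\mu)$-Lipschitz, and
\begin{equation}\label{JB}
\xi^*=\frac1b,\qquad J_{tB}\xi=\frac{\xi+t}{1+tb},\qquad J_{tB}\xi-\xi^*=\frac{\xi-\xi^*}{1+tb},\qquad BJ_{tB}\xi=\frac{B\xi}{1+tb}.
\end{equation}
Let $\mathcal R_N$ be the set of $\xi\in Y$ such that
\begin{equation}\label{RN}
-B\xi=\frac g\Pi,\qquad\Pi(b)=\prod_{j=1}^N(1+t_jb),
\end{equation}
for some $t_j\in[0,1]$ and some polynomial $g$ with $\deg g\le N$ and $g(0)=1$.

\begin{lemma}\label{chain}
Let $B$ be given by \eqref{B}, and let $x_0$ belong to the first factor $W$.
\begin{itemize}
\item[(a)] For every $N$-method there is a rotation of the first pair on which the output belongs to $W\times\mathcal R_N$.
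\item[(b)] Suppose that \eqref{lock} holds for $s=1$ and all $t\in(0,1]$. For every $N$-method using only {\rm(Q1)--(Q3)} there is a rotation of the second pair on which the output belongs to $W\times\mathcal R_N\times\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the rotation from Lemma~\ref{rot}. Let $t_j$ be the stepsize of the $j$th counted query, after the reduction \eqref{tik}. Put $t_j=0$ if that query is (Q2) or is never asked. Define $\Pi_k:=\prod_{j\le k}(1+t_jb)$ and
\[
E_0:=\{0\},\qquad E_k:=\{p/\Pi_k:\ p\text{ is a polynomial of degree less than }k\}.
\]
By \eqref{B} and \eqref{JB}, the space $E_{k+1}$ contains $E_k$ and $J_{t_{k+1}B}E_k$, and it contains $BE_k$ if $t_{k+1}=0$. Uncounted queries do not change the $Y$-component. By induction and Lemmas~\ref{rot} and~\ref{pairs}(d), all points and values seen after $k$ counted queries have their $Y$-component in $E_k$. In case (b), all points have third component $0$ by Lemma~\ref{pairs}(e). Hence the output has $\hat\xi=p/\Pi_N\in E_N$, and \eqref{RN} holds with $g=\Pi_N-bp$.
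\end{proof}

The upper bounds in the next theorem are inherited from the classical proximal point algorithm. The new assertion is that no method improves on them.

\begin{theorem}\label{exact}
Let $\gamma,\epsilon,D>0$, $N\ge2$ and $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] For every $\epsilon$-adaptively strongly monotone pair with \eqref{rc} and $x^*\in S$, the {\rm(\textbf{GPPA})} satisfies
\[
\|v(x_N)-v(x^*)\|\le(1+\gamma\epsilon)^{-N}D.
\]
For every $N$-method using {\rm(Q1)--(Q5)} there is such a problem on which
\[
\|v(\hat x)-v(x^*)\|\ge(1-\eta)(1+\gamma\epsilon)^{-N}D.
\]
\item[(b)] For every monotone pair with \eqref{rc} and $x^*\in S$, the {\rm(\textbf{GPPA})} satisfies
\[
\res(x_N)\le\frac{c_ND}{\gamma},\qquad c_N:=\frac1{\sqrt N}\Big(1-\frac1N\Big)^{(N-1)/2}.
\]
For every $N$-method using {\rm(Q1)--(Q5)} there is such a problem on which
\[
\res(\hat x)\ge(1-\eta)\frac{c_ND}{\gamma}.
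\]
\end{itemize}
In both examples $F$ and $v$ are single-valued and Lipschitz, with constants that may depend on all the parameters, $S=\{x^*\}$, and $F^{-1}$ is globally R-Lipschitz at $0$.
\end{theorem}

\begin{proof}
{\it Upper bounds.} Put $z_k:=v(x_k)$ and $z^*:=v(x^*)$, so that $z_k-z_{k+1}\in F(x_{k+1})$. In (a) we get
\[
(1+\epsilon)\|z_{k+1}-z^*\|^2\le\langle z_k-z^*,z_{k+1}-z^*\rangle,
\]
and the Cauchy--Schwarz inequality applies. In (b), the pairs $(z_k,z_{k-1}-z_k)$, $1\le k\le N$, together with $(z^*,0)$ form a monotone set in a finite-dimensional space. Extend it to a maximally monotone operator $A$ there; then $z_k=J_Az_{k-1}$. The theorem of Gu and Yang \cite{GY} states that such proximal iterates satisfy $\|z_N-z_{N-1}\|\le c_N\|z_0-z^*\|$.

{\it Lower bounds.} Take $\lambda:=\epsilon$ in (a) and $\lambda:=i/\sqrt{N-1}$ in (b). Put
\[
q:=|1+\lambda|^{-1}<1,\qquad\Omega:=\{b\in\mathbb C:|1+b|>1/q\}.
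\]
Use \eqref{B} with $\mu:=1+|\lambda|$, so that $\Sigma\subset\Omega$. For $n\ge1$, define
\[
r_n(\xi):=\inf\Big\{\sup_\Omega|h|+n\|B\xi+h\|_Y:\ h\text{ is bounded and holomorphic on }\Omega\Big\}.
\]
This function is Lipschitz. The choices $h=0$ and $h=1$ give $r_n(\xi^*)=0$ and $r_n(0)\le1$. Replacing $h$ by $h/(1+b)$ and using \eqref{JB}, we obtain $r_n(J_B\xi)\le q\,r_n(\xi)$. This is \eqref{lock} with $t=s=1$.

We claim that, for some $n$,
\begin{equation}\label{claim}
r_n(\xi)\ge(1-\eta/2)q^N\quad\text{for all }\xi\in\mathcal R_N.
\end{equation}
Otherwise, for every $n$ there are $g_n,\Pi_n$ as in \eqref{RN} and $h_n$ with
\[
\sup_\Omega|h_n|\le(1-\eta/2)q^N,\qquad\|h_n-g_n/\Pi_n\|_Y\le1/n.
\]
The $g_n$ are then bounded in $Y$ and lie in a finite-dimensional space. Passing to a subsequence, we may assume that $\Pi_n\to\Pi$ and $g_n\to g$, with limits as in \eqref{RN}. By Montel's theorem, we may also assume that $h_n\to h$ locally uniformly on $\Omega$. Then $g=h\Pi$ on $\Sigma$, and hence on the connected set $\Omega$. By continuity, $|g|\le(1-\eta/2)q^N|\Pi|$ on the circle $|1+b|=1/q$. On this circle,
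\[
|1+t_jb|\le(1-t_j)+t_j|1+b|\le1/q,
\]
so $|g|\le1-\eta/2$ there. The circle surrounds $0$ and $g(0)=1$, which contradicts the maximum principle. This proves \eqref{claim}.

Consider the first pair with $r:=mr_n$ and $x_0:=0$. It has the required monotonicity and satisfies \eqref{rc} by Lemma~\ref{pairs}(a),(e). Moreover, $\|F(x)\|\ge|\lambda|\,\|x-x^*\|$, which is the R-Lipschitz property. Since $D^2\le m^2+\|\xi^*\|^2$, we can choose $m$ so large that $m\ge(1-\eta/2)D$. By Lemma~\ref{chain}(a) and \eqref{claim}, the output on a suitable rotation satisfies $r(\hat\xi)\ge(1-\eta)q^ND$. Both lower bounds now follow from Lemma~\ref{pairs}(c), because $q=(1+\epsilon)^{-1}$ in (a) and $|\lambda|q^N=c_N$ in (b).
\end{proof}

The preceding kernels are not surjective, and their Lipschitz constants are not controlled. Neither feature is responsible for the order $N^{-1/2}$.

\begin{theorem}\label{uniform}
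Let $\gamma,D>0$ and $N\ge1$. For every $N$-method there is a monotone pair with $S=\{x^*\}$ and $\ran v\subseteq\ran(tF+v)$ for all $t\in(0,\gamma]$, on which
\[
\res(\hat x)\ge\frac{D}{5\gamma\sqrt N}.
\]
The pair can be chosen as follows, with the absolute constant $K_0$.
\begin{itemize}
\item[(a)] For methods using {\rm(Q1)--(Q5)}, the maps $\gamma F$ and $v$ are single-valued and $K_0$-Lipschitz, and $\|x_0-x^*\|=D$.
\item[(b)] For methods using only {\rm(Q1)--(Q3)}, the kernel is a bijection of distortion at most $K_0$, and $tF+v$ is surjective for every $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\theta\in(0,1]$. Use \eqref{B} with
\[
\mu:=\theta^2/2,\qquad\lambda:=i\theta,\qquad r(\xi):=\|\xi-\xi^*\|.
\]
For $t\in(0,1]$ and $b\in\Sigma$ we have
\begin{equation}\label{mu}
|1+t\lambda|\le1+t\mu\le|1+tb|.
\end{equation}
By \eqref{JB}, condition \eqref{lock} holds for $s=1$ and all these $t$. Take the first pair in (a) and the second in (b). Let $x_0$ belong to the first factor $W$ and have norm $\|\xi^*\|$. The kernel fixes $x_0$, so $D=\|x_0-x^*\|=\sqrt2\,\|\xi^*\|$. The stated properties of the pairs follow from Lemma~\ref{pairs}, since $|\lambda|\le1$ and $B$ is $3$-Lipschitz.

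Let $\xi\in\mathcal R_N$, with $g,\Pi$ as in \eqref{RN}. Write $c:=1+\mu$ and $b=c+\zeta$ with $|\zeta|=1$. On $\Sigma$ we have $|1+t_jb|\le|1+b|=|(1+c)\zeta+1|$. Therefore
\[
|\xi-\xi^*|=\frac{|g|}{|b\,\Pi|}\ge\frac{|\psi(\zeta)|}{|\zeta+c|},\qquad\psi(\zeta):=\frac{g(c+\zeta)}{((1+c)\zeta+1)^N}.
\]
The function $\psi$ is holomorphic for $|\zeta|\ge1$, including at infinity. The Poisson kernel of the exterior of the unit disc at the point $-c$ is the probability density $(c^2-1)/|\zeta+c|^2$. In particular, $\|\xi^*\|^2=1/(c^2-1)$. The Poisson formula and Jensen's inequality give
\begin{equation}\label{dist}
\frac{r(\xi)}{\|\xi^*\|}\ge|\psi(-c)|=(1+3\mu+\mu^2)^{-N}\ge(1+\mu)^{-3N}.
\end{equation}
Choose $\theta:=(3N)^{-1/2}$, so that the last expression is at least $e^{-1/2}$. By Lemmas~\ref{chain} and~\ref{pairs}(c), on a suitable rotation,
\[
\res(\hat x)\ge\theta e^{-1/2}\|\xi^*\|=\frac D{\sqrt{6eN}}\ge\frac D{5\sqrt N}.\qedhere
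\]
\end{proof}

\begin{remark}
Cases {\rm(a)} and {\rm(b)} cannot be combined. If $v$ is bijective and \eqref{rc} holds, then $F\circ v^{-1}$ is maximally monotone. Queries {\rm(Q5)} and {\rm(Q1)} evaluate its resolvent, so the rates of \cite{Kim,Lieder,PR} apply.
\end{remark}

\begin{remark}
The example in {\rm(a)} also limits linear convergence under the R-Lipschitz assumption of \cite[Theorem~2(b)]{LMT}. Let $\gamma=1$ and keep $\theta$ free. By \eqref{P}, $F^{-1}$ is globally R-Lipschitz with constant $\ell:=\sqrt2/\theta$, and \eqref{dist} gives
\[
d(\hat x,S)\ge2^{-1/2}(1+\ell^{-2})^{-3N}d(x_0,S).
\]
Halving the distance thus takes order $\ell^2$ queries. For $v=Id$, the accelerated residual bound shows that order $\ell$ queries suffice.
\end{remark}

\section{Optimality of \textbf{(IGPPA)}}\label{s4}

An answer to (Q3), (Q4) or (Q5) is {\it $\delta$-inexact} if it lies within distance $\delta$ of a correct answer. Empty sets are still reported correctly, and evaluations of $v$ are exact.

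Let $\mathcal P(L,a)$ be the class of monotone pairs such that $v$ is $L$-Lipschitz, some $x^*\in S$ satisfies $\|v(x^*)\|\le a$, and $J^v_{t(F+\epsilon v)}$ has nonempty values for all $t\in(0,\gamma]$ and $\epsilon\ge0$.

\begin{theorem}\label{noise}
Let $0<L\delta\le a$, and put
\[
\Gamma:=\gamma^{-1}(L\delta)^{2/3}a^{1/3}.
\]
The following assertions hold with an absolute constant $c>0$.
\begin{itemize}
\item[(a)] For a pair in $\mathcal P(L,a)$, run {\rm(\textbf{IGPPA})} with $\gamma\epsilon=(L\delta/a)^{2/3}$. There is $k_0$, depending only on $L\delta$, $a$ and $\|v(x_0)\|$, such that
\[
\res(x_k-y_k)<5\Gamma\quad\text{for all }k\ge k_0.
\]
If $F^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius $\sigma\ge5\Gamma$, then $d(x_k,S)\le\delta+\rho(5\Gamma)$ for these $k$.
\item[(b)] For every method using {\rm(Q1)} and $\delta$-inexact {\rm(Q3)--(Q5)}, there are a pair in $\mathcal P(L,a)$, a starting point with $v(x_0)=0$, and admissible errors such that
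\begin{equation}\label{floor}
\res(x)\ge c\,\Gamma\quad\text{whenever }\|x-\hat x\|\le\delta.
\end{equation}
Moreover, $\zer(F+\epsilon v)\ne\varnothing$ for all $\epsilon>0$, and $F^{-1}$ is globally R-continuous at $0$ with a modulus $\rho$, depending on $\delta$, for which
\[
d(\hat x,S)>\delta+\rho(c\,\Gamma).
\]
\item[(c)] For every method using only {\rm(Q1)} and $\delta$-inexact {\rm(Q3), (Q4)}, estimate \eqref{floor} holds on a problem in $\mathcal P(L,a)$ with $v(x_0)=0$ whose kernel is a bijection of distortion at most $K_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\Delta:=L\delta$, $u_0:=x_0$, $u_k:=x_k-y_k$, $z_k:=v(u_k)$, $z^*:=v(x^*)$ and $e_k:=v(x_k)-z_k$. Then $\|e_k\|\le\Delta$ and
\[
h_{k+1}:=z_k+e_k-z_{k+1}\in F(u_{k+1})+\epsilon z_{k+1}.
\]
Monotonicity gives $\langle h_{k+1}-\epsilon z_{k+1},z_{k+1}-z^*\rangle\ge0$, and hence
\begin{equation}\label{rec1}
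(1+\epsilon)\|z_{k+1}-z^*\|\le\|z_k-z^*\|+\Delta+\epsilon a.
\end{equation}
For $k\ge1$, monotonicity between $u_k$ and $u_{k+1}$ gives
\[
2\langle h_{k+1}-h_k,\,e_k-h_{k+1}\rangle\ge2\epsilon\|e_k-h_{k+1}\|^2\ge\epsilon\|h_{k+1}\|^2-2\epsilon\Delta^2.
\]
The left-hand side equals
\[
\|h_k\|^2-\|h_{k+1}\|^2+\|e_k\|^2-\|h_{k+1}-h_k-e_k\|^2.
\]
Since $\epsilon\le1$, we obtain
\begin{equation}\label{rec2}
(1+\epsilon)\|h_{k+1}\|^2\le\|h_k\|^2+3\Delta^2.
\end{equation}
Recall that $\Gamma=\epsilon a=\Delta/\sqrt\epsilon\ge\Delta$. By \eqref{rec1} and \eqref{rec2},
\[
\limsup_{k\to\infty}\|h_k-\epsilon z_k\|\le\Delta\sqrt{3/\epsilon}+\Delta+2\epsilon a\le(3+\sqrt3)\Gamma<5\Gamma.
\]
Both recursions are geometric, and their initial values are bounded in terms of $\Delta$, $a$ and $\|v(x_0)\|$. This gives $k_0$. Since $h_k-\epsilon z_k\in F(u_k)$, both estimates follow.

(b), (c) After a dilation of the variable $x$, it suffices to treat $L=L_0$, in which case $\delta\le a/8$. Put
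\[
\tau:=(\delta/a)^{1/3}\le1/2,\qquad\mu:=\tau^2/2,\qquad\lambda:=i\tau,\qquad c:=L_0^{-2/3}/4,
\]
so that $c\,\Gamma=\tau^2a/4$. On $Y:=\R^2$, define
\[
B(\xi_1,\xi_2):=\big(\mu(\xi_1-a)+\mu a\Sign(\xi_1-a),\ \mu\xi_2\big),\qquad r(\xi):=|\xi_2|,
\]
where $\Sign$ is the subdifferential of the absolute value. Then $\xi^*=(a,0)$. Take the first pair in (b) and the second in (c), with $x_0:=0$.

We have $r(J_{tB}(s\xi))=s\,r(\xi)/(1+t\mu)$ and $|1+t\lambda|\le1+t\mu$. Thus \eqref{lock} holds for all $s,t\in(0,1]$. By Lemma~\ref{pairs} and \eqref{tik}, both pairs belong to $\mathcal P(L_0,a)$. The zero $\xi_\epsilon$ of $B+\epsilon Id$ has $r(\xi_\epsilon)=0$, so $(0,\xi_\epsilon)\in\zer(F+\epsilon v)$.

The errors will keep the $Y$-component on the line $G:=\{(p,\tau p):p\in\R\}$. For $\xi=(p,\tau p)$ and $t\in[0,1]$, the point $\xi^+=J_{tB}\xi$ satisfies
\[
\xi_1^+=\frac{p+t\mu a(1-\varsigma)}{1+t\mu},\qquad\xi_2^+=\frac{\tau p}{1+t\mu}
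\]
for some $\varsigma\in[-1,1]$. Hence $|\tau\xi_1^+-\xi_2^+|\le2\tau\mu a=\delta$. The oracle may therefore replace $\xi_2^+$ by $\tau\xi_1^+$, leaving the other components of the exact answer unchanged. By induction and Lemmas~\ref{rot} and~\ref{pairs}(d),(e), on a suitable rotation the output has $\hat\xi\in G$, and in (c) its third component is $0$.

Let $\|x-\hat x\|\le\delta$, and let $\xi$ be the $Y$-component of $x$. If $\xi_1\ne a$, then $\res(x)\ge\mu a=2c\,\Gamma$. If $\xi_1=a$, then $|\hat\xi_1-a|\le\delta$, so
\[
r(\xi)\ge\tau(a-\delta)-\delta\ge\tau a-2\delta.
\]
Lemma~\ref{pairs}(c) now gives
\[
\res(x)\ge\tau(\tau a-3\delta)=\tau^2a(1-3\tau^2)\ge c\,\Gamma.
\]
This proves \eqref{floor} in both cases.

It remains to exhibit $\rho$ for the first pair. If $f\in F(w,\xi)$, then $\|f\|\ge\tau\max\{\|w\|,|\xi_2|\}$ and $\|f\|\ge\mu|\xi_1-a|$. Also, $\|f\|<\mu a$ forces $\xi_1=a$. A global modulus is therefore
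\[
\rho(s):=\begin{cases}\sqrt2\,s/\tau&\text{if }s<\mu a,\\ \sqrt2\,s/\tau+s/\mu&\text{if }s\ge\mu a.\end{cases}
\]
We have $\rho(c\,\Gamma)=\tau a/(2\sqrt2)$ and $\delta=\tau^3a<\tau a/(2\sqrt2)$. Consequently,
\[
d(\hat x,S)\ge d(\xi^*,G)=\frac{\tau a}{\sqrt{1+\tau^2}}\ge\frac{\tau a}{\sqrt2}>\delta+\rho(c\,\Gamma).\qedhere
\]
\end{proof}

\begin{remark}
Part {\rm(b)} rules out every estimate of the form \eqref{old} with $o(\delta^{2/3})$ inside $\rho$ that holds for all moduli after a number of queries independent of the pair. It does not exclude better estimates for one fixed modulus.
\end{remark}

\begin{remark}
The regularization in \cite{LMT} is indispensable: with {\rm(Q1)} and $\delta$-inexact {\rm(Q3)} alone, the exponent $1/2$ cannot be improved. Let $\gamma=1$ and $\delta\le1/4$, and take the second pair with
\[
Y=\R,\qquad B\xi=\delta(\xi-1),\qquad r(\xi)=|\xi-1|,\qquad\lambda=i\sqrt{2\delta},\qquad x_0=0.
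\]
Condition \eqref{lock} holds for $s=1$ and $t\in(0,1]$, and $|J_{tB}0|\le\delta$. The oracle can thus keep the last two components equal to $0$. By Lemmas~\ref{rot} and~\ref{pairs}(c), on a suitable rotation every point within $\delta$ of the output has residual at least $\sqrt{2\delta}\,(1-2\delta)$.
\end{remark}

\section{Acceleration for Kernels of Small Distortion}\label{s5}

We now show that $K_0$ in Theorem~\ref{uniform}(b) cannot be replaced by any number below $\pi/2$. The idea of shrinking orbits by restarts goes back to Lifshitz's fixed point theorem for uniformly Lipschitzian maps \cite{Lif}. Step~1 below is a finite version of the curve-length argument by which $\pi/2$ was recently identified as the fixed point threshold for such maps \cite{Ma,Thr}. The additional point here is that the restarts are cheap enough to improve the residual exponent.

\begin{theorem}\label{accel}
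For every $K\in[1,\pi/2)$ there are $\alpha,C>0$ with the following property. For each $N\ge1$, there is an $N$-method using only {\rm(Q3)} with $t=\gamma$ and at most $CN$ queries {\rm(Q1)} such that
\[
\res(\hat x)\le\frac{C\,\|v(x_0)-v(x^*)\|}{\gamma N^{1/2+\alpha}}
\]
for every monotone pair with \eqref{rc} and $x^*\in S$ whose kernel has distortion at most $K$.
\end{theorem}

\begin{proof}
The method below commutes with dilations of $x$, so we may assume that $\|x-x'\|\le\|v(x)-v(x')\|\le K\|x-x'\|$. Put $J:=J^v_F$ and $g(x):=v(x)-v(Jx)\in F(Jx)$. Monotonicity gives
\begin{equation}\label{firm}
\|v(Jx)-v(Jx')\|^2+\|g(x)-g(x')\|^2\le\|v(x)-v(x')\|^2.
\end{equation}
Since $v$ is injective, $J$ is single-valued and $Jx^*=x^*$. Call $x$ {\it $(n,\beta)$-confined} if the points $v(J^jx)$, $0\le j<n$, lie in a closed ball of radius $\beta$. By \eqref{firm}, $x_0$ is $(n,D)$-confined for all $n$, where $D:=\|v(x_0)-v(x^*)\|$. We may assume $D>0$.

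Choose $q\in(0,1)$ and integers $m,Q\ge2$, depending only on $K$, such that
\[
\frac{q^2\pi^2}4-\pi q(1-q)>K^2,\qquad\kappa^2:=\Big(q+\frac4m\Big)^2+\frac{25}Q<1,
\]
where $\kappa>0$.

{\it Step 1: finding a central point.} Let $x$ be $(n,\beta)$-confined with $\beta>0$. Put $p_j:=J^jx$ and $z_j:=v(p_j)$ for $0\le j<n$, and let $\bar p,\bar z$ be their means. Writing $\avg$ for the mean over these indices, we have
\[
\avg\|p_j-\bar p\|^2=\tfrac12\avg_{i,j}\|p_i-p_j\|^2\le\avg\|z_j-\bar z\|^2\le\beta^2.
\]
We claim that $\|v(p)-\bar z\|<q\beta$ for some point $p$ on one of the segments $[\bar p,p_j]$.

Suppose not, and let $\phi_j\in[0,\pi]$ be the angle between $z_j-\bar z$ and $v(\bar p)-\bar z$. The curve $v([\bar p,p_j])$ avoids the open ball of radius $q\beta$ about $\bar z$. Projecting it onto the closed ball shows that its length is at least $q\beta\phi_j$. Its length is also at most $K\|p_j-\bar p\|$. Hence
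\begin{equation}\label{angles}
q^2\avg\phi_j^2\le K^2.
\end{equation}
The numbers $\nu_j:=\|z_j-\bar z\|/(q\beta)$ satisfy $\nu_j\ge1$, $\avg\nu_j\le1/q$ and $\avg(\nu_j\cos\phi_j)=0$. Therefore
\[
\avg\cos\phi_j=\avg\big((1-\nu_j)\cos\phi_j\big)\le1/q-1.
\]
On $[0,\pi]$ we have $\phi^2+\pi\cos\phi\ge\pi^2/4$, since the left-hand side decreases up to $\pi/2$ and increases afterwards. It follows that $q^2\avg\phi_j^2\ge q^2\pi^2/4-\pi q(1-q)$. This contradicts \eqref{angles} and proves the claim.

Divide each segment into $m$ equal parts, and let $x^+$ minimize $\|v(\cdot)-\bar z\|$ over the division points. The segments have length at most $2\beta$ and $K<2$, so
\[
\|v(x^+)-\bar z\|\le(q+4/m)\beta.
\]
Computing $x^+$ takes fewer than $n$ resolvents and $O(mn)$ evaluations of $v$.

{\it Step 2: the new orbit is smaller.} Put
\[
\Psi(p):=\avg\|v(p)-z_j\|^2=\|v(p)-\bar z\|^2+\avg\|z_j-\bar z\|^2.
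\]
Let $0\le i<n$. For $j\ge i$, inequality \eqref{firm} gives $\|v(J^ix^+)-z_j\|\le\|v(x^+)-z_{j-i}\|$. For $j<i$, it gives
\[
\|v(J^ix^+)-z_j\|\le\|v(x^+)-z_0\|+\|z_i-z_j\|\le5\beta.
\]
Thus $\Psi(J^ix^+)\le\Psi(x^+)+25\beta^2i/n$, and so $\|v(J^ix^+)-\bar z\|\le\kappa\beta$ for $i\le n/Q$. If $Q$ divides $n$, then $x^+$ is $(n/Q,\kappa\beta)$-confined.

{\it Step 3: from orbits to residuals.} Let $s\ge1$ and $n:=Q^{2s}$. Starting from $x_0$, apply Steps 1 and 2 with the lengths $n,n/Q,\dots,n/Q^{s-1}$. The resulting point $p$ is $(Q^s,\beta)$-confined with $\beta:=\kappa^sD$. The method outputs $\hat x:=J^np$, having used at most $3n$ resolvents and $O(mn)$ evaluations of $v$.

Put $g_k:=g(J^kp)$ and $l:=Q^s-1$. For $0\le j<l$, summing \eqref{firm} over the pairs $(J^kp,J^{k+j}p)$ gives $\sum_{k\ge0}\|g_k-g_{k+j}\|^2\le4\beta^2$. By convexity and \eqref{firm}, the averages
\[
\bar g_k:=\frac1l\sum_{j=0}^{l-1}g_{k+j}=\frac{v(J^kp)-v(J^{k+l}p)}{l}
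\]
satisfy $\sum_{k\ge0}\|g_k-\bar g_k\|^2\le4\beta^2$ and $\|\bar g_k\|\le2\beta/l$. The sequence $\|g_k\|$ is nonincreasing by \eqref{firm}, so
\[
\res(\hat x)\le\|g_{n-1}\|\le\frac{2\beta}{\sqrt n}+\frac{2\beta}l\le6\Big(\frac\kappa Q\Big)^sD.
\]
Taking the largest $s$ with $3Q^{2s}\le N$ proves the theorem with $\alpha:=\ln(1/\kappa)/(2\ln Q)$. For $N<3Q^2$, output $Jx_0$, whose residual is at most $D$ by \eqref{firm}, and enlarge $C$.
\end{proof}

\section{Concluding Remarks and Future Research}\label{s6}

For deterministic black-box methods with stepsizes at most $\gamma$, the worst-case rates of (\textbf{GPPA}) in Theorem~\ref{exact} cannot be improved at all. The error exponent of (\textbf{IGPPA}) can be improved from $1/2$ to $2/3$, and no further uniformly over the moduli of R-continuity. Faster methods need additional structure, such as linearity or small distortion of the kernel.

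Three questions remain open. First, Theorems~\ref{uniform} and~\ref{accel} place the distortion at which polynomial acceleration by warped resolvents ceases in the interval $[\pi/2,K_0]$, and we do not know its value. Second, our lower bounds do not cover randomized methods. Third, they do not cover methods that use derivatives of $v$ or an explicit formula for it. It would be interesting to know whether a single, fully known kernel can prevent acceleration.

\begin{thebibliography}{99}
\bibitem{acl} S. Adly, M. G. Cojocaru and B. K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, J. Optim. Theory Appl. 202 (2024), 932--948.
\bibitem{BS} Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439--445.
\bibitem{bc} M. N. B\`ui and P. L. Combettes, Warped proximal iterations for monotone inclusions, J. Math. Anal. Appl. 491 (2020), 124315.
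\bibitem{DTAB} R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte, Optimal complexity and certification of Bregman first-order methods, Math. Program. 194 (2022), 41--83.
\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), 1905--1921.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021), 57--87.
\bibitem{LDT} B. K. Le, M. N. Dao and M. Th\'era, Solving nonmonotone inclusions using monotonicity of pairs of operators, J. Optim. Theory Appl. 207 (2025), Article 18.
\bibitem{LMaT} B. K. Le, Z. Mazgouri and M. Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738 (2026).
\bibitem{LMT} B. K. Le, B. S. Mordukhovich and M. A. Th\'era, Convergence and stability analysis of a generalized proximal point algorithm and its inexact version, arXiv:2608.01584 (2026).
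\bibitem{LMT1} B. K. Le, B. S. Mordukhovich and M. A. Th\'era, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).
\bibitem{Lee} J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484 (2026).
\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405--418.
\bibitem{Lif} E. A. Lifshitz, A fixed point theorem for operators in strongly convex spaces, Voronezh. Gos. Univ. Trudy Mat. Fak. 16 (1975), 23--28.
\bibitem{Ma} Y. Ma, The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces, arXiv:2612.05799 (2026).
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Nowak} B. Nowak, On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary, Bull. Acad. Polon. Sci. S\'er. Sci. Math. 27 (1979), 861--864.
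\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.
\bibitem{Thr} The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space, preprint, arXiv:2612.23254 (2026).
\end{thebibliography}

\end{document}
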